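# Global Minimization of the Planar Potts Model for Generic Smooth Data and Small Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies when a convex relaxation of the continuous Potts model has a binary solution. We work in two dimensions, with any number of labels and with smooth data terms that satisfy a transversality condition. The condition holds for every smooth color image and almost every choice of mean colors. For all sufficiently small values of the regularization parameter, we prove that the relaxation with pairwise dual constraints has a unique minimizer and that this minimizer is binary. It is therefore the global minimizer of the Potts model, triple junctions included. In the same regime, the simplex relaxation studied by Bae, Yuan and Tai is exact if and only if no point has three labels of least cost. The main step is an explicit dual field for the curved triple junction generated by any three affine data terms with affinely independent gradients. An example shows that neither transversality nor smallness can be omitted.

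**Keywords** Convex relaxation · Potts model · Paired calibrations · Triple junctions · Image segmentation

## 1 Introduction

The Potts model divides an image domain into regions by minimizing a data cost plus a multiple of the boundary length. With two labels, thresholding the solution of a convex problem gives a global minimizer (Chan et al. 2006). With three or more labels the discrete problem is NP-hard (Boykov et al. 2001), and no comparable thresholding theorem is available in the continuous setting.

Two convex relaxations are widely used. The *simplex relaxation* of Zach et al. (2008) bounds the dual field of each label separately. The *tight relaxation* of Pock et al. (2009) and Chambolle et al. (2012) bounds only the differences between these fields. Computed solutions, especially of the second model, are often binary up to discretization effects.

Bae, Yuan and Tai (2011) investigated this phenomenon through the dual of the simplex relaxation. They showed that a dual solution which selects a single label at every point yields a global minimizer of the Potts model, and they left the general question of exactness open. Their criterion can be checked only after the dual problem has been solved. Lellmann et al. (2013) obtained an a priori guarantee, which bounds the energy within a factor of two.

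A dual solution of the tight relaxation is a paired calibration in the sense of Lawlor and Morgan (1994) and Brakke (1991). Such calibrations have been constructed for networks of straight segments without a data term, in general only near the network (Fischer et al. 2022; Pluda and Pozzetta 2023). For the Mumford–Shah functional, Alberti et al. (2003) and Mora (2002) calibrated straight triple junctions, and Morini (2002) treated large fidelity parameters for data with a smooth discontinuity set. Fischer et al. (2020) built fields around curved junctions to study curvature flow. Those fields satisfy the divergence condition up to an error and do not certify global minimality. We know of no earlier exactness theorem that covers generic smooth data with junctions.

### 1.1 Contributions and Organization

We prove that, in the plane and for generic smooth data, the tight relaxation is exact for every sufficiently small regularization parameter $\alpha$. The hypothesis on the data concerns only their values and first derivatives. Under the same hypothesis and for the same $\alpha$, we determine precisely when the simplex relaxation is exact.

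Small $\alpha$ does not make the junction problem a small perturbation of the pointwise classification. The regions of that classification meet at arbitrary angles less than $180^\circ$, whereas optimal interfaces meet at $120^\circ$ for every $\alpha>0$. The interfaces therefore turn through angles of order one within a distance of order $\sqrt\alpha$. At that scale, length and data have equal strength.

We solve this local problem for all such angles. One of the three optimal regions is always convex. We fix the dual field between the other two labels, and obtain the remaining field by taking a maximum and a minimum of explicit angle functions.

Section 2 introduces the models and states the results. Section 3 constructs dual fields for affine data, and Sect. 4 assembles them for general data. Section 5 shows that the hypotheses are needed. The candidate partition is constructed in the appendix.

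## 2 Continuous Potts Model and Its Convex Relaxations

### 2.1 Continuous Potts Model

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain whose boundary is smooth except at finitely many corners, for example a rectangle. Its outer normal is $\mathbf n$. Let $f_1,\dots,f_n$ be $C^\infty$ in a neighborhood of $\overline\Omega$. The Potts model minimizes

$$E=\sum_{i=1}^n\int_{\Omega_i}f_i\,dx+\alpha\sum_{i=1}^n|\partial\Omega_i| \tag{1}$$

over partitions of $\Omega$, where $|\partial\Omega_i|$ is the perimeter relative to $\Omega$. Each interface thus has weight $2\alpha$. We identify partitions and labelings that agree almost everywhere. For standard facts about functions of bounded variation, see Ambrosio et al. (2000).

### 2.2 Convex Relaxations

Let $S$ be the set of measurable maps $u:\Omega\to\mathbb R^n$ with $u_i\ge0$ and $\sum_iu_i=1$. Define two convex subsets of $(\mathbb R^2)^n$:

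$$K_S=\{p:|p_i|\le\tfrac12\ \ \forall i\},\qquad K_T=\{p:|p_i-p_j|\le1\ \ \forall i,j\}.$$

For either set $K$ and $u\in S$, put

$$J_K(u)=\sup_{p\in C_c^1(\Omega;K)}\sum_i\int_\Omega u_i\operatorname{div}p_i\,dx,\qquad E_K(u)=\sum_i\int_\Omega u_if_i\,dx+2\alpha J_K(u). \tag{2}$$

We write $J_S,E_S$ and $J_T,E_T$. Since $2J_S(u)=\sum_i|Du_i|(\Omega)$, the functional $E_S$ is the simplex relaxation, which is model (5) of Bae et al. (2011). The functional $E_T$ is the tight relaxation. Both agree with (1) on partitions, and $K_S\subset K_T$. Hence

$$\min E_S\le\min E_T\le\min E .$$

A relaxation is *exact* if its minimum equals $\min E$.

### 2.3 Dual Certificates

The following is a form of the calibration principle, and of the pointwise minimum criterion of Bae et al. (2011). It allows the divergence to have a nonnegative singular part.

**Proposition 1** *Let $2\alpha=1$, and let $\chi$ be the indicator of a partition into piecewise smooth Lipschitz open sets $\Omega_i$. Let $p$ be a bounded $K$-valued field on a neighborhood of $\overline\Omega$, continuous at almost every point of $\partial\Omega$. Assume:*

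- **(C1)** *$\operatorname{div}p_i=a_i+\mu_i$, where $a_i$ is a bounded function and $\mu_i$ is a nonnegative singular measure, and $p_i\in W^{1,\infty}(\Omega_i)$;*
- **(C2)** *$(p_i-p_j)\cdot\nu_i=1$ on the interface of $\Omega_i$ and $\Omega_j$, where $\nu_i$ is the outer normal of $\Omega_i$ and each field is traced from its own region;*
- **(C3)** *$f_i+a_i<f_j+a_j$ almost everywhere in $\Omega_i$, for all $j\ne i$;*
- **(C4)** *$p_i\cdot\mathbf n\ge p_j\cdot\mathbf n$ almost everywhere on $\partial\Omega\cap\partial\Omega_i$, for all $j$.*

*Then $\chi$ is the unique minimizer of $E_K$ in $S$. Without* (C4), *it is the unique minimizer among labelings with the same boundary trace.*

*Proof* Let $J_K(u)<\infty$, so that $u\in BV$. A mollification $p^\lambda$ of $p$ takes values in $K$, and so does its product with a cutoff function. Letting the cutoff increase to one gives $J_K(u)\ge-\sum_i\int_\Omega p_i^\lambda\cdot Du_i$.

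Integrate by parts and discard the terms containing the mollified $\mu_i$, which are nonnegative because $u_i\ge0$. As $\lambda\to0$ we obtain

$$E_K(u)\ge\sum_i\int_\Omega u_i(f_i+a_i)\,dx-\sum_i\int_{\partial\Omega}u_i\,p_i\cdot\mathbf n\,d\mathcal H^1. \tag{3}$$

For $u=\chi$, the divergence theorem on each $\Omega_i$ and (C2) give equality. By (C3), the first term on the right is minimized only by $\chi$. The boundary term is minimized by $\chi$ under (C4), and is constant when the trace is prescribed. □

### 2.4 Global Optima of the Relaxed Models

Let $A(x)$ be the set of labels that minimize $f_i(x)$. We call $f$ *nondegenerate* if:

- **(N1)** for every $x\in\overline\Omega$, the vectors $\nabla f_i(x)$, $i\in A(x)$, are affinely independent;
- **(N2)** for every $x\in\partial\Omega$, either $|A(x)|=1$, or $A(x)=\{i,j\}$, the point $x$ is not a corner, and $f_i-f_j$ has nonzero derivative along $\partial\Omega$ at $x$.

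In this case $N=\{x\in\overline\Omega:|A(x)|\ge2\}$ is a finite network of smooth arcs and closed curves, called *edges*. Its *vertices* are the points of $N\cap\partial\Omega$ and the *triple points*, where $|A(x)|=3$.

**Theorem 1** *Let $f$ be nondegenerate. There is $\alpha_0>0$, depending on $f$ and $\Omega$, such that for $0<\alpha<\alpha_0$ the tight relaxation $E_T$ has a unique minimizer, and this minimizer is binary. It is the unique global minimizer of the Potts model* (1).

*Its interfaces are smooth curves, one for each edge of $N$ and within distance $O(\sqrt\alpha)$ of that edge. They form one $120^\circ$ junction for each triple point, and they meet $\partial\Omega$ orthogonally.*

**Theorem 2** *For $f$ and $\alpha$ as in Theorem 1, the simplex relaxation $E_S$ is exact if and only if $f$ has no triple point.*

Both theorems are proved in Sect. 4. Their hypothesis is generic in the following sense.

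**Corollary 1** *Theorems 1 and 2 apply to*

1. *the data $f_i+b_i$, for any smooth $f$ and almost every $b\in\mathbb R^n$;*
2. *the data $f_i=|I-c_i|^2$, for any image $I$ with values in $\mathbb R^m$ that is smooth near $\overline\Omega$, and almost every $(c_1,\dots,c_n)$.*

*If $b$ or $c$ is drawn from a distribution with a density, the probability that $E_T$ is exact tends to one as $\alpha\to0$.*

*Proof* Fix a set $A$ of at least two labels and $i_0\in A$. Consider the map $(f_i-f_{i_0})_{i\in A\setminus\{i_0\}}$. At each of its zeros, the derivative with respect to the parameters is onto. In case 2 this holds whenever the $c_i$ are distinct, since then $I(x)\ne c_i$ for all $i\in A$.

By the parametric form of Sard's theorem, for almost every parameter zero is a regular value of this map and of its restrictions to the boundary arcs and the corners. This gives (N1) and (N2). The last assertion follows by dominated convergence. The event in question is measurable because both minima depend continuously on the parameters. □

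## 3 Dual Fields for Affine Data

In this section $2\alpha=1$. The letters $c,C$ denote positive constants that may change from line to line. Write $\mathbf e(\theta)=(\cos\theta,\sin\theta)$, and let $t^\perp$ be the counterclockwise rotation of $t$ by $\pi/2$.

Consider an oriented interface $\Gamma$ with label $i$ on its left and label $j$ on its right. Put $g=f_j-f_i$ and $p_j-p_i=t^\perp$. Condition (C2) holds if $t$ is the unit tangent on $\Gamma$. Moreover,

$$(f_j+\operatorname{div}p_j)-(f_i+\operatorname{div}p_i)=g-\operatorname{curl}t=:r[t]. \tag{4}$$

For $t=\mathbf e(\theta)$ we have $\operatorname{curl}t=t\cdot\nabla\theta$, which is the curvature of the integral curves of $t$. Call $\Gamma$ *stationary* if its signed curvature equals $g$. Then $r[t]=0$ on $\Gamma$ for every $C^1$ unit field that extends its tangent.

We call $t$ *strict* on a set if $r[t]\ge c\operatorname{dist}(\cdot,\Gamma)$ at the points of the set to the left of $\Gamma$, and $r[t]\le-c\operatorname{dist}(\cdot,\Gamma)$ at those to the right.

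### 3.1 A Single Interface

Use coordinates $s=x\cdot\mathbf e(\psi)$ and $y=x\cdot\mathbf e(\psi)^\perp$, and let $g=my$ with $m>0$. Fix $|\vartheta|<\pi/2$ and a point $x_0=(s_0,y_0)$ with

$$y_0=-\frac2{\sqrt m}\sin\frac\vartheta2 .$$

Choose a smooth bounded function $\rho$ with $0<\rho'\le1$ and with $\rho(y)=y$ near the closed interval between $0$ and $y_0$. Set

$$\Theta(y)=-2\arcsin\frac{\sqrt m\,\rho(y)}2,\qquad t=\mathbf e(\psi+\Theta(y)). \tag{5}$$

Given $0<\eta<\pi/2-|\vartheta|$, we choose $\rho$ so that all values of $\Theta$ lie within $\eta$ of the interval between $0$ and $\vartheta$. The derivative $\Theta'$ is negative and bounded, $\Theta(0)=0$, and $\Theta(y_0)=\vartheta$.

Since $\cos\Theta=1-m\rho^2/2$, we have $r[t]=m(y-\rho\rho')$. Therefore

$$r[t]\ge0\ \text{ if } y\ge\min(0,y_0),\qquad r[t]\le0\ \text{ if } y\le\max(0,y_0). \tag{6}$$

The forward integral curve $\Gamma$ from $x_0$ is a graph $y=h(s)$, $s\ge s_0$, with $h'=\tan\Theta(h)$. The function $h$ tends monotonically to zero, and it decays exponentially together with its derivatives. By (6), $\Gamma$ is stationary. It is the classical capillary *meniscus* (see Finn 1986), or a ray if $\vartheta=0$. Where $\rho(y)=y$, the field (5) is the usual field of extremals.

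The next lemma turns the weak inequalities (6) into strict ones.

**Lemma 1** *Extend $h$ smoothly to $\mathbb R$ and put $z=y-h(s)$. Let $D$ be the union of a half-strip $\{s\ge s_0,\ |y|\le Y\}$ and a bounded set, and suppose that $|z|\ge c\operatorname{dist}(\cdot,\Gamma)$ on $D$. There are smooth functions $\beta,q$ vanishing on $\Gamma$, with $qz\ge cz^2$ on $D$, such that*

$$r[\mathbf e(\psi+\Theta+\delta\beta)]=r[t]+\delta q+O(\delta^2|z|). \tag{7}$$

*On $D$ and on every bounded set, the error estimate is uniform and $\beta,\nabla\beta$ are bounded.*

*Proof* Let $\beta=w(s)z$ with $w(s)=1+e^{\Lambda(s_0-s)}$. Expanding the curl in $\delta$ gives (7) with

$$q=-\operatorname{div}(\beta t)=-w'z\cos\Theta+wq_0,\qquad q_0=-\operatorname{div}(zt).$$

For $s\ge s_0$,

$$q_0=-\frac{\sin(\Theta(y)-\Theta(h))}{\cos\Theta(h)}-z\,\Theta'(y)\cos\Theta(y).$$

The first term has the sign of $z$, and the second is $z$ times a positive function of $y$. Since $w\ge1$ and $w'<0$, we get $qz\ge cz^2$ on this part of $D$.

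The part of $D$ with $s<s_0$ is bounded. There $|q_0|\le C\operatorname{dist}(\cdot,\Gamma)\le C|z|$, because $q_0$ vanishes on $\Gamma$. Also $-w'\ge\Lambda w/2$. A sufficiently large $\Lambda$ gives the claim. □

### 3.2 A Triple Junction

Take three affine data terms with affinely independent gradients, and place the origin where they agree. Their pointwise minimum divides the plane into three convex sectors.

Orient the separating rays outward and number them counterclockwise by $k=1,2,3$, with indices modulo 3. Write their directions as $2\pi k/3+\varphi_k$, in such a way that the sector angles are $2\pi/3+\varphi_{k+1}-\varphi_k$. Then

$$-2\pi/3<\varphi_{k+1}-\varphi_k<\pi/3. \tag{8}$$

In the coordinates $(s_k,y_k)$ of ray $k$, the difference of the adjacent data terms is $g_k=m_ky_k$. Since $\sum_km_ky_k=0$, the numbers $m_k$ are the side lengths of a triangle.

A rotation of the plane adds a common constant to the $\varphi_k$. By the intermediate value theorem, we can arrange that $\min\varphi_k\le0\le\max\varphi_k$ and

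$$\sum_k\sqrt{m_k}\,\sin(\varphi_k/2)=0. \tag{9}$$

After a cyclic renumbering and a rotation by a multiple of $2\pi/3$, we also have $\varphi_1\ge0\ge\varphi_2$. It follows that

$$0\le\varphi_1<\pi/2,\qquad-\pi/2<\varphi_2\le0,\qquad|\varphi_3|<\pi/3. \tag{10}$$

The bound on $\varphi_3$ follows from (8). If $\varphi_1\ge\pi/2$, then (8) gives $\varphi_3>\pi/6$ and $\varphi_2>-\pi/6$. The sum in (9) would then exceed $\sin(\pi/12)(\sqrt{m_1}+\sqrt{m_3}-\sqrt{m_2})>0$. The bound on $\varphi_2$ is symmetric.

By (9), there is a point $x_0$ with

$$y_k(x_0)=y_k^0:=\frac2{\sqrt{m_k}}\sin\frac{\varphi_k}2,\qquad k=1,2,3.$$

Apply Sect. 3.1 to each ray, with this point and $\vartheta=-\varphi_k$. We obtain menisci $\Gamma_k$ and fields

$$t_k=\mathbf e(2\pi k/3+\theta_k),\qquad\theta_k=\varphi_k+\Theta_k(y_k).$$

Each $\theta_k$ is a strictly decreasing function of $y_k$ and vanishes at $x_0$. In particular, the menisci meet at $120^\circ$.

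Choose the tolerance $\eta$ of Sect. 3.1 small for $k=3$, and then smaller for $k=1,2$. By (8) and (10), we can ensure that

$$
\begin{gathered}
\sup|\Theta_3|<\pi/3,\qquad\theta_1-\theta_3\le\pi/2,\qquad\theta_3-\theta_2\le\pi/2,\\
2\pi/3+\theta_1-\varphi_3\ \text{ and }\ 2\pi/3-\theta_2+\varphi_3\ \text{ stay in a compact subset of }(0,\pi),\\
\inf\theta_3<\inf\theta_1,\qquad\sup\theta_2<\sup\theta_3 .
\end{gathered}\tag{11}
$$

The tangent directions of the three menisci range over disjoint intervals shorter than $\pi/2$, so the curves meet only at $x_0$. They bound three open regions:

- $U$, between $\Gamma_3$ and $\Gamma_1$;
- $W$, between $\Gamma_1$ and $\Gamma_2$, which is the convex region;
- $V$, between $\Gamma_2$ and $\Gamma_3$.

We use the same letters for the labels, so that $g_1=f_U-f_W$, $g_2=f_W-f_V$ and $g_3=f_V-f_U$.

The line $\ell=\{y_3=y_3^0\}$ bounds the closed half-planes $H^\pm=\{\pm(y_3-y_3^0)\ge0\}$. Let $\ell^\pm$ be the rays from $x_0$ in the directions $\pm\mathbf e(\varphi_3)$.

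By (11), $y_3$ increases to $+\infty$ along $\Gamma_1$ and decreases to $-\infty$ along $\Gamma_2$. Thus $\Gamma_1\cup\Gamma_2$ meets each parallel to $\ell$ once. The region $W$ consists of the points reached from this curve by moving in the direction $-\mathbf e(\varphi_3)$, and that motion increases $y_1$.

On $\Gamma_1$ we have $0\le y_1\le y_1^0$. Along $\Gamma_2$, the derivative of $y_1$ is $\sin(2\pi/3+\theta_2-\varphi_1)>0$. Finally, the half-plane $\{y_3<\min(0,y_3^0)\}$ misses $\Gamma_1\cup\Gamma_3$ and contains points of $\Gamma_2$, so it misses $U$. These observations give

$$y_1\ge0\ \text{ on }\overline W,\qquad y_1\le y_1^0\ \text{ on }H^+\setminus W,\qquad y_3\ge\min(0,y_3^0)\ \text{ on }U\cup H^+. \tag{12}$$

Our assumptions are invariant under reflection. Every statement therefore has a *mirror image*, obtained by exchanging $1\leftrightarrow2$, $U\leftrightarrow V$ and $H^+\leftrightarrow H^-$, and reversing the signs of the angles, the $y_k$, the $g_k$ and the curls.

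Put $d=|x-x_0|$, $d_k=\operatorname{dist}(x,\Gamma_k)$ and $r_k=g_k-\operatorname{curl}t_k$.

**Lemma 2** *Fix a disc $B$ centered at $x_0$ and half-strips $\{s_k\ge s_k(x_0),\ |y_k|\le Y\}$. The functions $\theta_k$ can be changed by smooth functions that vanish on $\Gamma_k$ and are arbitrarily small in $C^1$ on these sets, so that each $t_k$ is strict on its half-strip and the following inequalities and their mirror images hold in $B$:*

- **(a)** *$\theta_1-\theta_3\ge cd$ on $H^+\setminus W$, and $\theta_3-\theta_1\ge cd$ on $\ell^-$;*
- **(b)** *$\theta_1-\theta_3\le2\pi/3-c$;*
- **(c)** *$(t_1+t_2+t_3)\cdot\mathbf e(\varphi_3)\le-cd$ on $\ell^+$;*
- **(d)** *$g_1-\operatorname{curl}\mathbf e(2\pi/3+\theta_3)\ge c$ on $W$;*
- **(e)** *$r_1\ge cd_1$ on $H^+\cap W$, $\ r_1\le-cd_1$ on $H^+\setminus W$, and $r_3\ge cd_3$ on $U$;*
- **(f)** *$r_1+r_3\ge cd$ on $H^+\cap W$.*

*Proof* We first check (a)–(d) before any change.

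On $H^+\setminus W$, (12) gives $\theta_1-\theta_3\ge c(|y_1-y_1^0|+|y_3-y_3^0|)\ge cd$. On $\ell^-$ we have $\theta_3=0$ and $\theta_1\le-cd$. This proves (a), and (b) is contained in (11).

On $\ell^+$ we have $\theta_3=0$, $\theta_1\ge cd$ and $\theta_2\le-cd$. The left side of (c) is

$$\cos\varphi_3+\cos(2\pi/3+\theta_1-\varphi_3)+\cos(2\pi/3-\theta_2+\varphi_3).$$

It vanishes for $\theta_1=\theta_2=0$. By (11), it decreases at a definite rate as $\theta_1$ and $-\theta_2$ increase. This proves (c).

For (d), we have $g_1\ge0$ on $\overline W$, while

$$\operatorname{curl}\mathbf e(2\pi/3+\theta_3)=\Theta_3'\sin(2\pi/3+\Theta_3)<0.$$

Inequalities (a)–(d) persist under changes that are small in $C^1$ and vanish at $x_0$.

Next we extend the menisci in order to use Lemma 1. Extend $\Gamma_1$ by the backward integral curve of $t_1$. By (11), the extended curve crosses $\ell$ once, transversally. Hence $|z_1|\ge cd_1$ on bounded subsets of $H^+$, and $z_1>0$ there exactly in $W$. Treat $\Gamma_2$ symmetrically.

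Extend $\Gamma_3$ to a smooth graph over the $s_3$-axis whose added part lies in $W$. This is possible because its backward tangent at $x_0$ bisects the angle of $W$, and because $W$ is mapped into itself by translations in the direction $-\mathbf e(\varphi_3)$. On bounded sets we then have $z_3\ge cd_3$ in $\overline U$ and $z_3\le-cd_3$ in $\overline V$.

Apply Lemma 1 to the three curves. The bounded sets are the parts of $H^+$, $H^-$ and $\overline{U\cup V}$, respectively, inside the disc $2B$. Add

$$\delta\beta_1,\qquad\delta\beta_2,\qquad\delta\lambda\beta_3$$

to $\theta_1,\theta_2,\theta_3$, where $\lambda>0$ is fixed below. By (6) and (12), the unperturbed $r_k$ have the required weak signs. Thus (7) gives (e), and strictness on the half-strips, for small $\delta$.

It remains to prove (f). On $H^+\cap W$, both unperturbed functions $r_1,r_3$ are nonnegative, and $q_1\ge cd_1$. On $\Gamma_1\cap2B$ we have $q_3\ge cd_3\ge cd$. Since $q_3$ is Lipschitz on $2B$, this implies $q_3\ge cd-Cd_1$ on $B$. Therefore

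$$r_1+r_3\ge\delta\big(cd_1+\lambda cd-\lambda Cd_1\big)-C\delta^2d .$$

Choose $\lambda$ with $\lambda C\le c$, and then choose $\delta$ small. □

The fields $t_k$ need not sum to zero, so they cannot all be differences of three dual fields. We correct them as follows. Set $\tau_3=t_3$ everywhere, and

$$
\begin{aligned}
\tau_1&=\mathbf e\big(2\pi/3+\max(\theta_1,\theta_3)\big),&\tau_2&=-\tau_1-\tau_3&&\text{in }H^+,\\
\tau_2&=\mathbf e\big(4\pi/3+\min(\theta_2,\theta_3)\big),&\tau_1&=-\tau_2-\tau_3&&\text{in }H^-.
\end{aligned}\tag{13}
$$

Define

$$p_V=-p_U=\tfrac12\tau_3^\perp,\qquad p_W=p_U-\tau_1^\perp, \tag{14}$$

and set $p_i=0$ for any further label.

**Proposition 2** *With the angles of Lemma 2, the field* (14) *takes values in $K_T$. For the labels $U,V,W$ it satisfies* (C1)–(C3) *in $B$.*

*Proof* The differences $p_U-p_W$, $p_W-p_V$ and $p_V-p_U$ are $\tau_1^\perp$, $\tau_2^\perp$ and $\tau_3^\perp$. In each half-plane, two of the $\tau_k$ are unit vectors. By (b), the angle between them lies in $[2\pi/3,4\pi/3]$, so the third has length at most one. Zero is the midpoint of $p_U$ and $p_V$, so the further labels also satisfy the constraints.

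By (a), $\tau_k=t_k$ on $\Gamma_k$. This gives (C2).

The fields $p_U,p_V$ are Lipschitz, and $p_W$ is Lipschitz in each half-plane. On $\ell^-$, (a) gives $\theta_1\le\theta_3\le\theta_2$. Both lines of (13) then equal $\tau_k=\mathbf e(2\pi k/3+\theta_3)$, so there is no jump.

On $\ell^+$ we have $\theta_1\ge\theta_3\ge\theta_2$. The singular part of $\operatorname{div}p_W=\operatorname{div}p_U+\operatorname{curl}\tau_1$ has line density

$$\big(\tau_1|_{H^-}-\tau_1|_{H^+}\big)\cdot\mathbf e(\varphi_3)=-(t_1+t_2+t_3)\cdot\mathbf e(\varphi_3)\ge0$$

by (c). Since $\ell^+$ misses $W$, (C1) holds.

By symmetry it suffices to check (C3) in $H^+$. Write $D_i=f_i+a_i$.

- Points with $\theta_1<\theta_3$ lie in $W$ by (a). There $\tau_k=\mathbf e(2\pi k/3+\theta_3)$ for all $k$. Inequality (d) and its mirror image give $D_W<D_U$ and $D_W<D_V$.
- At almost every other point, $D_U-D_W=r_1$ and $D_V-D_U=r_3$. In $W$ we have $r_1>0$ and $r_1+r_3>0$. In $U$ we have $r_1<0<r_3$. In $V$ we have $r_1<0$ and $r_3<0$.

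In each case the label of the region is the unique minimizer. □

Propositions 1 and 2, together with a change of scale, give a result with no smallness assumption.

**Corollary 2** *Let three affine data terms have affinely independent gradients, and let $\alpha>0$. The partition $U,V,W$, dilated by $\sqrt{2\alpha}$, is the unique minimizer of $E_T$ for its own boundary trace in every disc centered at its junction.*

### 3.3 A Boundary Point

Let $g=my$. Let $\Pi$ be a half-plane that contains the positive $s$-axis and whose boundary crosses that axis transversally at the origin. Its inner normal is $\mathbf e(\psi+\vartheta)$ with $|\vartheta|<\pi/2$. Take $x_0\in\partial\Pi$ with $y(x_0)=y_0$. The meniscus from $x_0$ leaves $\partial\Pi$ orthogonally.

**Lemma 3** *Fix a disc $B$ centered at $x_0$ and a half-strip. After an arbitrarily small change of angle as in Lemma 2, the field $t$ is strict on $\Pi\cap B$ and on the half-strip. On $\partial\Pi\cap B$ it satisfies $t^\perp\cdot\mathbf n\le-cd$ to the left of $\Gamma$, and $t^\perp\cdot\mathbf n\ge cd$ to the right.*

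*Proof* Since $\sup|\Theta-\vartheta|<\pi/2$, the complete integral curve through $x_0$ crosses each parallel to $\partial\Pi$ once, transversally. Use it as the extension in Lemma 1. On each such parallel, $y$ increases toward the left. Hence (6) gives the weak signs in $\Pi$, and (7) makes them strict.

Before the change, $t^\perp\cdot\mathbf n=\sin(\Theta(y)-\Theta(y_0))$ on $\partial\Pi$. This gives the boundary inequalities, which survive a change of size $O(\delta d)$. □

## 4 Dual Fields for Nondegenerate Data

Put $\varepsilon=\sqrt{2\alpha}$ and rescale by $x\mapsto x/\varepsilon$. Up to a factor $\varepsilon^3$, the energies become those on $\Omega/\varepsilon$ with interface weight one and data

$$F_i(x)=f_i(\varepsilon x)/\varepsilon .$$

The gradients of the $F_i$ are bounded independently of $\varepsilon$. In coordinates centered at a vertex $v/\varepsilon$, the differences $F_i-F_j$ with $i,j\in A(v)$ converge smoothly on bounded sets to linear functions. These define a configuration of Sect. 3.2 or 3.3, which we call the *model* at $v$.

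### 4.1 The Candidate Partition

**Proposition 3** *For small $\varepsilon$ there is a partition $\{\Omega_i^\varepsilon\}$ of $\Omega/\varepsilon$ with one stationary interface $\Gamma_\gamma^\varepsilon$ for each edge $\gamma$ of $N$. The interfaces meet one another at $120^\circ$ and the boundary at $90^\circ$. Moreover:*

1. *in normal coordinates $(s,y)$ along a slight prolongation of $\gamma/\varepsilon$, the curve $\Gamma^\varepsilon_\gamma$ is a graph that is bounded in $C^2$ independently of $\varepsilon$;*
2. *at each vertex the interfaces, parametrized by arclength from their endpoint, converge smoothly on bounded intervals to the menisci of the model;*
3. *every point of $\Omega_i^\varepsilon$ lies within a bounded distance, independent of $\varepsilon$, of a point where $F_i$ is minimal.*

The proof is given in the appendix.

Let $N_{ij}=\{x\in\overline\Omega:i,j\in A(x)\}$. Nondegeneracy implies

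$$f_i+f_j-2\min_kf_k\ge c\operatorname{dist}(\cdot,N_{ij})\quad\text{on }\overline\Omega,$$

where the distance is read as one if $N_{ij}$ is empty. Near $N_{ij}$ this holds because the differences of the minimal data terms belong to a local coordinate system, with (N2) used at boundary points. Elsewhere it follows from compactness. By property 3,

$$F_j-F_i\ge c_0\operatorname{dist}(\cdot,N_{ij}/\varepsilon)-C_0\quad\text{on }\Omega_i^\varepsilon, \tag{15}$$

where $c_0,C_0$ do not depend on $\varepsilon$, and the distance is read as $1/\varepsilon$ in the empty case.

### 4.2 Transport of the Model Fields

**Lemma 4** *Fix a vertex, fields given by Lemma 2 or 3, and an arbitrarily large disc $B'\supset B$. For small $\varepsilon$ there is a diffeomorphism $\Phi$ from $B'$ onto its image that carries the model partition to the candidate partition. There are also unit fields $t_k^\varepsilon$ on $\Phi(B')$ that extend the tangents of the candidate interfaces. They have the following properties.*

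1. *As $\varepsilon\to0$, $\Phi\to\mathrm{id}$ and $t_k^\varepsilon\circ\Phi\to t_k$ in $W^{2,\infty}(B')$.*
2. *The inequalities of Lemma 2 or 3, restricted to $B'$, hold for the data $F$ on the image sets, with $c$ replaced by $c/2$. In* (c), *the vector $\mathbf e(\varphi_3)$ is replaced by the tangent of $\Phi(\ell^+)$.*

*Proof* We work on $2B'$, which contains the relevant nearest points. At the vertex of the model there are three arcs with distinct tangents. They are either three menisci, or one meniscus and the two halves of $\partial\Pi$. The corresponding arcs of the candidate meet at the same angles. After a rigid motion tending to the identity, corresponding arcs have the same initial point and tangent.

The differences $w_k(\sigma)$ of their arclength parametrizations then satisfy $|w_k^{(j)}(\sigma)|\le o(1)\sigma^{2-j}$ for $j=0,1,2$. Choose cutoffs $\xi_k$ that equal one on arc $k$, are supported in disjoint thin conical neighborhoods of the arcs, and satisfy $|\nabla^j\xi_k|\le Cd^{-j}$. Let $\sigma_k(x)$ be the parameter of the nearest point on arc $k$. The map

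$$x\mapsto x+\sum_k\xi_k(x)\,w_k(\sigma_k(x))$$

matches the arcs and tends to the identity in $W^{2,\infty}$. Undoing the rigid motion gives $\Phi$.

Along $\Gamma_k$, the tangent angles of $\Phi(\Gamma_k)$ and $\Gamma_k$ differ by a function that tends to zero in $C^2$. Extend it to a function $\omega_k$ of $s_k$ with the same property. Define $\theta_k^\varepsilon$ by $\theta_k^\varepsilon\circ\Phi=\theta_k+\omega_k$, and let $t^\varepsilon_k$ be the corresponding unit field. With $g_k^\varepsilon$ the difference of the adjacent $F_i$,

$$r_k^\varepsilon\circ\Phi=g_k^\varepsilon\circ\Phi-(t_k^\varepsilon\circ\Phi)\cdot(D\Phi)^{-T}\nabla(\theta_k+\omega_k).$$

This converges to $r_k$ in the Lipschitz norm. Both functions vanish on $\Gamma_k$, since both curves are stationary. Hence

$$|r_k^\varepsilon\circ\Phi-r_k|\le o(1)\,d_k\le o(1)\,d .$$

This preserves strictness, (e) and (f).

The left sides of (a), (c) and the boundary inequalities of Lemma 3 also converge in the Lipschitz norm. They vanish at the vertex, by the $120^\circ$ and $90^\circ$ conditions, so they change by $o(1)d$. For (b) and (d), uniform convergence suffices. □

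The proof of Proposition 2 used only (a)–(f) and the fact that $t_k$ is tangent to $\Gamma_k$. It therefore applies to the transported fields, with $\Phi(\ell)$ in place of $\ell$. We denote the resulting field at a triple point $v$ by $p^v$.

### 4.3 Proof of Theorem 1

We first define a field along each whole edge. Let $\Gamma^\varepsilon_\gamma$ be the graph $y=h(s)$, and let $t^\flat(s,y)$ be its unit tangent at $(s,h(s))$. If $\kappa=O(\varepsilon)$ is the curvature of $\gamma/\varepsilon$, stationarity gives

$$r[t^\flat](s,y)=g^\varepsilon(s,y)-g^\varepsilon(s,h)\,\frac{1-\kappa h}{1-\kappa y}.$$

By (N1), $\partial_yg^\varepsilon$ is bounded below by a positive constant. Thus $t^\flat$ is strict on any strip of fixed width, for small $\varepsilon$.

We will combine these fields using cutoffs with gradient at most one. The Lipschitz constants of $t^\flat$ and of the unperturbed model fields are bounded in terms of $f$, $\Omega$ and the functions $\rho$. We require the changes of angle in Lemmas 2–4 to have gradient at most one. The absolutely continuous parts of the resulting divergences then satisfy $|a_i|\le M$, with $M$ independent of the parameters chosen next.

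**Choice of $Y$.** Take $Y\ge1$ so large that $c_0Y-C_0>2M$ and each $\Gamma_\gamma^\varepsilon$ lies at distance less than $Y$ from $\gamma/\varepsilon$. Let $T_\gamma$ be the $2Y$-neighborhood of $\gamma/\varepsilon$.

**Choice of $R$.** Write $B_v(R)$ for the disc of radius $R$ about $v/\varepsilon$. Take $R\ge1$ so large that, for small $\varepsilon$, the following hold outside these discs.

- The tubes $T_\gamma$ are disjoint from one another and from the boundary.
- At bounded distance from a vertex, each tube lies well inside the model half-strip $\{s_k\ge s_k(x_0),\ |y_k|\le3Y\}$.
- At bounded distance from a triple point, tube 1 lies in $H^+\cap\{\theta_1>\theta_3\}$ and tube 2 lies in $H^-\cap\{\theta_2<\theta_3\}$, with a positive margin.

The last condition can be met by the third line of (11), since $y_3\to+\infty$ along tube 1 and $y_3\to-\infty$ along tube 2.

**Choice of the vertex fields.** Apply Lemmas 2 and 3 with these half-strips and with discs containing $B_v(3R)$. Take the changes of angle small enough to preserve the margin. This fixes a strictness constant $c_1>0$, which we may assume is also valid for $t^\flat$.

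**Choice of $L$ and $\varepsilon$.** Let $L\ge1$ be large. For small $\varepsilon$, Lemma 4 transports the vertex fields to all of $B_v(3R+L)$. Let $t^v$ be the transported field belonging to an edge $\gamma$ that ends at $v$, with its sign chosen to match the orientation of $\gamma$.

On $T_\gamma$, define $t_\gamma=t^v$ inside $B_v(3R)$, and $t_\gamma=t^\flat$ outside the discs $B_v(3R+L)$. In between, put $t_\gamma=\lambda t^v+(1-\lambda)t^\flat$, where $\lambda$ is affine in the distance from $v/\varepsilon$. Both fields equal the tangent on $\Gamma_\gamma^\varepsilon$, so

$$\big|r[t_\gamma]-\lambda r[t^v]-(1-\lambda)r[t^\flat]\big|\le|\nabla\lambda|\,|t^v-t^\flat|\le\frac CL\operatorname{dist}(\cdot,\Gamma_\gamma^\varepsilon),$$

with $C$ independent of $L$. Fix $L>4C/c_1$ and then take $\varepsilon$ small. Then $|t_\gamma|\le1$, and $t_\gamma$ is strict on the part of $T_\gamma\cap(\Omega/\varepsilon)$ outside the discs $B_v(R)$ of the triple points.

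**Assembly.** If $\gamma$ has label $i$ on its left and $j$ on its right, define $p^\gamma_j=-p_i^\gamma=\frac12t_\gamma^\perp$, with all other components zero. Let the cutoff $\zeta_\gamma$ equal one within distance $Y$ of $\gamma/\varepsilon$ and vanish outside $T_\gamma$. For a triple point $v$, let the cutoff $\zeta_v$ equal one on $B_v(R)$ and vanish outside $B_v(2R)$. Set

$$p=\sum_v\zeta_vp^v+\Big(1-\sum_v\zeta_v\Big)\sum_\gamma\zeta_\gamma p^\gamma, \tag{16}$$

where $v$ runs over the triple points. This formula also defines $p$ slightly beyond the boundary. At each point $p$ is a convex combination of elements of $K_T$, one of which may be zero. Hence $p\in K_T$.

Condition (C1) follows from Proposition 2, since the cutoffs are nonnegative and Lipschitz. Condition (C4) follows from the transported boundary inequalities of Lemma 3.

To check (C3), let $x\in\Omega_i^\varepsilon$ and $j\ne i$. If $\operatorname{dist}(x,N_{ij}/\varepsilon)\ge Y$, then (15) gives $F_j-F_i>2M$, which suffices. Otherwise $x$ is at distance less than $Y$ from an edge $\gamma/\varepsilon$ with labels $i,j$. Orient it with $i$ on its left. There are two cases.

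- If $x\in B_v(R)$ for a triple point $v$, then $i,j\in A(v)$ and $p=p^v$. Proposition 2 applies.
- Otherwise, apart from a null set, $p_j-p_i=t_\gamma^\perp$ near $x$. This is also true in $B_v(2R)\setminus B_v(R)$, where the choice of $R$ gives $p^v_j-p^v_i=t_\gamma^\perp$. Strictness of $t_\gamma$ and (4) give the required inequality.

The same two cases give (C2).

By Proposition 1, the candidate is the unique minimizer of $E_T$. Since $E_T=E$ on partitions, it is also the unique minimizer of (1). Scaling back, Proposition 3 gives the description of its interfaces. □

### 4.4 Proof of Theorem 2

If there is no triple point, the field (16) satisfies $|p_i|\le\frac12$. Proposition 1 then applies with $K=K_S$, so $E_S$ is exact.

Failure of the simplex relaxation at a junction has been observed numerically (Chambolle et al. 2012). We prove it by averaging. Suppose there is a triple point. By Theorem 1, the Potts minimizer $\chi$ has a junction $x_0$.

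Take $\zeta\in C_c^\infty(\Omega)$ equal to one near $x_0$. For small $w\in\mathbb R^2$, let $\chi^w$ be the image of $\chi$ under $x\mapsto x+\zeta(x)w$. Let $G$ be a smooth even probability density that is positive exactly on the open unit disc, and put

$$u^\lambda=\int\chi^{\lambda w}\,G(w)\,dw\in S .$$

The map $w\mapsto E(\chi^w)$ is smooth, so $\int E(\chi^{\lambda w})G(w)\,dw=E(\chi)+O(\lambda^2)$.

The data term is linear, and the measure $\int|D\chi_i^{\lambda w}|G(w)\,dw-|Du_i^\lambda|$ is nonnegative. Let $i$ be a label at the junction. The mass of this measure on the disc of radius $\lambda$ about $x_0$, divided by $\lambda$, converges to

$$\int_{|x|<1}\big(G*|D\mathbf 1_Q|-|G*D\mathbf 1_Q|\big)\,dx,$$

where $Q$ is a sector of angle $120^\circ$. This integral is positive, because near the origin both sides of $Q$ contribute and their normals differ. Therefore

$$E_S(u^\lambda)\le E(\chi)-c\alpha\lambda+O(\lambda^2)<E(\chi)$$

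for small $\lambda$. □

## 5 Necessity of the Hypotheses

The following is a continuous version of the triangle example of Kleinberg and Tardos (2002). Divide the unit disc $\Omega$ into three open sectors $Q_1,Q_2,Q_3$ of equal angle. Let $f_i\ge0$ be smooth, and positive in $\Omega$ exactly on $Q_i$.

The labeling $u_i=(1-\mathbf 1_{Q_i})/2$ has zero data cost and $J_T(u)=3/2$. Hence $\min E_T\le3\alpha$.

Now take any partition of finite perimeter. On almost every circle $|x|=\varrho$, it either has at least two jumps or is constant. In the second case its data cost on that circle is at least $b(\varrho)=\min_i\int_{|x|=\varrho}f_i\,d\mathcal H^1>0$. By slicing and monotone convergence,

$$\min E\ge\int_0^1\min\{4\alpha,b(\varrho)\}\,d\varrho=(4-o(1))\alpha\qquad(\alpha\to0).$$

Thus, without nondegeneracy, the tight relaxation can fail for all small $\alpha$, even for smooth data.

Fix one such $\alpha$. By the proof of Corollary 1, adding suitable arbitrarily small constants makes these data nondegenerate, and the gap persists. Hence the restriction $\alpha<\alpha_0$ in Theorem 1 cannot be omitted either.

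## 6 Conclusions

For generic smooth planar data and sufficiently small regularization, the tight convex relaxation returns the global minimizer of the Potts model for any number of labels, with no rounding step. In the same regime, triple points are the only obstruction to exactness of the simplex relaxation, and a single one makes it inexact. The result rests on the dual field (13)–(14), which certifies the curved junction generated by any three affine data terms with affinely independent gradients.

We have not estimated $\alpha_0$, and we have not treated discontinuous data. The three-dimensional case is also not covered. There four labels meet at generic points, and the corresponding affine problem would need a new dual construction.

## Appendix: Proof of Proposition 3

**One edge with prescribed endpoints.** Let $\gamma$ be an arc of length $l$. Along it, let $m>0$ be the norm of the gradient of the difference of the adjacent data terms. In normal coordinates along a slight prolongation of $\gamma/\varepsilon$, a graph $y=h(s)$ is stationary exactly when

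$$\mathcal N_\varepsilon(h):=\Big(\frac{h'}{\sqrt{1+h'^2}}\Big)'-m(\varepsilon s)\,h+\varepsilon\,\mathcal R(\varepsilon s,h,h',h'',\varepsilon)=0,$$

where $\mathcal R$ is a smooth function.

Prescribe endpoints $(s_-,y_-)$ and $(s_+,y_+)$ in small fixed closed neighborhoods of the two model points $x_0$. Then $s_-$ and $s_+-l/\varepsilon$ are bounded. The numbers $m(0)y_-^2$ and $m(l)y_+^2$ stay in a compact subset of $[0,2)$, because the model inclinations are less than $\pi/2$ in absolute value.

Section 3.1 gives a meniscus from each endpoint, with coefficient $m(0)$ or $m(l)$, decaying toward the interior of the interval. Cut the two menisci off near the middle and add them to obtain $h_0$. Exponential decay gives $\|\mathcal N_\varepsilon(h_0)\|_\infty=O(\varepsilon)$.

Up to an operator of norm $O(\varepsilon)$ from $C^2$ to $C^0$, the linearization at $h_0$ is

$$\mathcal Lw=(aw')'-m(\varepsilon s)w,\qquad a=(1+h_0'^2)^{-3/2}.$$

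With zero boundary values, the maximum principle gives $\|w\|_\infty\le\|\mathcal Lw\|_\infty/\min m$. The equation and interpolation on unit intervals then give $\|w\|_{C^2}\le C\|\mathcal Lw\|_\infty$, with $C$ independent of the length of the interval. So $\mathcal L$ has a uniformly bounded inverse.

The second derivative of $\mathcal N_\varepsilon$ is uniformly bounded near $h_0$. The contraction principle therefore gives a solution with the prescribed endpoints and $\|h-h_0\|_{C^2}=O(\varepsilon)$. It is unique in a $C^2$ ball of fixed radius about $h_0$. For fixed $\varepsilon$, uniqueness and compactness show that it depends continuously on the endpoints.

For a closed edge, the same argument applies with periodic conditions and $h_0=0$.

**Matching the angles.** Assign one position $x_v$ to each vertex. At a triple point it ranges over a small disc about the model point. At a boundary vertex it ranges over a short arc of $\partial\Omega/\varepsilon$. Join these positions by the curves just constructed. Uniformly in all the positions, the direction in which a curve leaves $x_v$ is that of the model field (5) at $x_v$, up to $O(\varepsilon)$.

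The $120^\circ$ and $90^\circ$ conditions form a continuous system with as many equations as unknowns. As $\varepsilon\to0$, it converges uniformly to a system that decouples over the vertices.

At a triple point, the limiting equations are $\theta_1-\theta_3=\theta_2-\theta_3=0$. Their derivative at $x_0$ is invertible. Indeed, for a vector $w$ in its kernel, the three numbers $\Theta_k'(y_k^0)\,y_k(w)$ are equal. The numbers $y_k(w)$ then have the same sign, and $\sum_km_ky_k(w)=0$ forces $w=0$.

At a boundary vertex, the limiting equation is $\Theta(y)=\vartheta$, whose derivative along $\partial\Pi$ is nonzero.

By stability of the Brouwer degree, the full system has a solution for small $\varepsilon$, and this solution converges to the model positions.

**The partition.** Property 1 holds by construction. In arclength, the curves solve $\Gamma''=g^\varepsilon(\Gamma)\,\Gamma'^\perp$ with converging coefficients and initial values. This gives property 2.

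Outside large fixed discs about the vertices, the curves lie in disjoint strips that avoid the boundary. Inside those discs, they converge in $C^1$ to the model arcs, which meet only at their vertex and have distinct tangents there. For small $\varepsilon$ the curves therefore form an embedded network in $\overline\Omega/\varepsilon$.

Label the regions as in the model near each vertex, by the two labels of the edge along each strip, and by the pointwise minimum elsewhere. These prescriptions agree on their overlaps and give property 3. □
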